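\documentclass{article}

\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The effective ensemble size of ensemble transform filters\\ under frequent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ensemble transform filters replace random resampling by a linear map built from a coupling. They are known to be consistent for a fixed number of assimilation steps. We ask what happens when a fixed amount of information arrives in many small portions, at time intervals $\Delta t$. The answer is that $M$ ensemble members are then worth only $M\sqrt{\Delta t}$. In dimension $N$, the error for twice differentiable test functions is at least of order $(1+M\sqrt{\Delta t})^{-2/N}$, for every choice of couplings. For priors bounded above and below on a cube, this bound is attained by optimal transportation if $N=1$, and in every dimension by a coupling of linear cost which keeps an initial Hilbert curve ordering fixed. The latter can converge when optimal transportation fails. If $M^2\Delta t\to0$, every such filter collapses and ignores the data. For scalar problems we show that inflation is no remedy in this regime, since the members become equally spaced.
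\end{abstract}

\noindent {\bf AMS(MOS) subject classifications.} 65C05, 62M20, 93E11, 62F15, 49Q22

\section{Introduction}

The ensemble transform (ET) method of \citet{reich13} assimilates an observation in two stages. It couples the forecast ensemble to its importance weighted version by linear programming, and it then moves each of the $M$ members to its conditional mean under this coupling. Consistency as $M\to\infty$ was studied by \citet{reich13} for one step. It was established for a fixed number of steps by \citet{myers21} and, with entropic couplings, by \citet{corenflos21}. At finite $M$ the method underestimates the spread \citep{acevedo17}. One-step error bounds for the coupling which minimizes this defect were recently obtained by \citet{li26}.

Here we let the number of steps grow. Observations arrive at intervals $\Delta t$ and have error variance $1/\Delta t$, so that the information per unit time is fixed. How large must the ensemble be as $\Delta t\to0$? One might expect that it need not grow at all. Ensemble Kalman filters have continuous-time versions at fixed $M$ \citep{bergemann12}. So do suitable random resampling schemes when the relative variation of the weights is $O(\Delta t)$ \citep{chopin22}. Moreover, on the level of densities, an infinitesimal optimal transportation step yields the gain of the feedback particle filter, which \citet{taghvaei18} therefore approximate by the ET method.

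We show that this expectation is wrong, and that the relevant parameter is
\[
m=M\sqrt{\Delta t}.
\]
A well placed set of $M$ points approximates a density on a cube in $\R^N$ with an error of order $M^{-2/N}$ for twice differentiable test functions. We prove that the smallest error achievable by an ET filter, over all couplings and initial ensembles, is of exact order $(1+m)^{-2/N}$. Consistency is thus possible if and only if $M^2\Delta t\to\infty$. We also describe how the filter fails as $m\to0$, with and without inflation. We are not aware of earlier error bounds for ET filters in this joint limit.

The filter which attains the optimal rate orders the ensemble along a Hilbert curve. Such orderings were introduced into sequential Monte Carlo by \citet{gerber15}, and their effect on the variance of a random resampling step was analyzed by \citet{gerber19} and \citet{li22}. We sort only once and estimate the bias accumulated over all steps.

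The paper is organized in the following way. Section \ref{sec2} fixes the setting and shows that the filter error is equivalent to the variance lost in the transform steps. The lower bound and the collapse of the ensemble are derived in Section \ref{sec3}. Section \ref{sec4} contains the matching upper bound and a comparison with optimal transportation. Ensemble inflation is treated in Section \ref{sec5}.

\section{Ensemble transform filters and their loss of variance} \label{sec2}

Consider a model $\dot x=f(x)$ in $\R^N$ on the time interval $[0,1]$, with flow $\Psi_t$, and a reference solution $x_{\rm ref}$ whose initial value has the probability density function (PDF) $\pi_0$. At the times $t_k=k\Delta t$, where $k=1,\ldots,n$ and $\Delta t=1/n$, we observe
\[
y_k=h(x_{\rm ref}(t_k))+\Xi_k\in\R^K
\]
with independent errors $\Xi_k\sim{\rm N}(0,\Delta t^{-1}{\bf I})$. We put $\eta_k=\Delta t\,y_k$. The likelihood is then proportional to $\ell_{\eta_k}$, where
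\[
\ell_\eta(x)=\exp\Big(\langle h(x),\eta\rangle-\tfrac{\Delta t}{2}|h(x)|^2\Big).
\]
The exact forecast and posterior distributions at time $t_k$ are denoted by $\pi_k^f$ and $\pi_k$. We write $\mu(g)=\int g\,d\mu$ and $\Var_\mu(h)=\mu(|h-\mu(h)|^2)$.

Throughout, $f$ and $h$ are $C^3$ and bounded together with their first three derivatives. The PDF $\pi_0$ is bounded and supported in a closed ball ${\cal B}_0$, and $\Var_{\pi_0}(h)>0$. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on these data. In particular, they do not depend on $M$, $\Delta t$ or the filter. We assume that $\Delta t$ is smaller than such a constant and abbreviate $\eps=\sqrt{\Delta t}$, so that $m=M\eps$. The notation $a\asymp b$ means $cb\le a\le Cb$.

The initial ensemble $x_1^0,\ldots,x_M^0\in{\cal B}_0$ may be deterministic or random. It generates, together with any auxiliary randomness, a $\sigma$-algebra $\F_0$ which is independent of $x_{\rm ref}$ and the $\Xi_k$. Let $\F_k=\sigma(\F_0,y_1,\ldots,y_k)$ and $\E_k=\E[\,\cdot\,|\F_k]$. In step $k$ one forms the forecasts $x_i^f=\Psi_{\Delta t}(x_i^{k-1})$, their empirical measure $\mu_k^f$, and
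\[
\omega(x)=\frac{\ell_{\eta_k}(x)}{\mu_k^f(\ell_{\eta_k})},\qquad \omega_i=\omega(x_i^f),\qquad
\nu_k=\frac1M\sum_{i=1}^M\omega_i\,\delta_{x_i^f}.
\]
One then chooses an $\F_k$-measurable matrix ${\bf P}_k=(p_{ij})$ and sets
\begin{equation}\label{ET}
x_j^k=\sum_{i=1}^Mp_{ij}x_i^f,\qquad\mbox{where}\quad p_{ij}\ge0,\quad \sum_{i=1}^Mp_{ij}=1,\quad\sum_{j=1}^Mp_{ij}=\omega_i .
\end{equation}
The empirical measure of the $x_j^k$ is denoted by $\mu_k$. We call any such recursion an \emph{ET filter}. The conditions in (\ref{ET}) say that ${\bf P}_k/M$ couples $\nu_k$ and $\mu_k^f$. The filter of \citet{reich13}, which we call the \emph{optimal transportation filter}, minimizes $\sum_{i,j}p_{ij}|x_i^f-x_j^f|^2$. Entropic couplings and the deterministic scheme of \citet{li26} are also of the form (\ref{ET}).

The transformation does not leave the convex hull of the forecasts. Hence all measures above are supported in a fixed ball ${\cal B}$. For the same reason, boundedness of $f$ and $h$ is no restriction for smooth models started in a forward invariant ball, such as Lorenz-63.

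We collect some elementary estimates. Let $\gamma={\rm N}(0,\Delta t\,{\bf I})$. Given $\F_{k-1}$, the variable $\eta=\eta_k$ has the law $\pi_k^f(\ell_\eta)\gamma(d\eta)$, a mixture of Gaussians with covariance $\eps^2{\bf I}$ and means $O(\eps^2)$. Thus the conditional PDF of $\eta/\eps$ is at least $c$ on the unit ball. With $\zeta=|\eta|+\eps$ we have
\begin{equation}\label{moments}
|\E_{k-1}[\eta]|\le C\eps^2,\qquad \E_{k-1}[\zeta^pe^{q\zeta}]\le C_{p,q}\,\eps^p\quad(p,q\ge0),
\end{equation}
and the second bound also holds under $\gamma$. Furthermore $|\log\omega|\le C\zeta$ and
\begin{equation}\label{expand}
\ell_\eta=1+\langle h,\eta\rangle+O(\zeta^2e^{C\zeta}),\qquad
\omega=1+\langle h-\mu_k^f(h),\eta\rangle+O(\zeta^2e^{C\zeta})
\end{equation}
in the norm $\|g\|_{C^2}=\sup|g|+\sup|\nabla g|+\sup\|D^2g\|$. In particular,
\begin{equation}\label{meanweight}
|\E_{k-1}[\omega_i]-1|\le C\Delta t .
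\end{equation}

We measure the error by
\[
\Err=\max_{0\le k\le n}\E\|\mu_k-\pi_k\|_*,\qquad \|\mu-\pi\|_*=\sup_{\|g\|_{C^2}\le1}|\mu(g)-\pi(g)|\le2,
\]
and write $e_0=\E\|\mu_0-\pi_0\|_*$ for the initial error. A sequence of filters is called consistent if $\Err\to0$. We also consider the error in $K+2$ fixed moments,
\[
\Err_{\rm mom}=\max_{0\le k\le n}\ \max_{g\in\{|x|^2,\,\langle x,f\rangle,\,h_1,\ldots,h_K\}}\E|\mu_k(g)-\pi_k(g)|\le C\Err .
\]

The transformation (\ref{ET}) preserves the mean of $\nu_k$ and reduces its variance by
\begin{equation}\label{loss}
L_k=\nu_k(|x|^2)-\mu_k(|x|^2)=\frac1M\sum_{j=1}^ML_{k,j},\qquad L_{k,j}=\sum_{i=1}^Mp_{ij}|x_i^f-x_j^k|^2 .
\end{equation}
The total loss $\Lambda=\sum_{k=1}^nL_k$ can be computed while the filter runs. It controls the error from both sides.

\begin{lemma}\label{lemma1}
Every ET filter satisfies $\Err\asymp e_0+\E[\Lambda]\asymp e_0+\Err_{\rm mom}$. In particular, $\E[\Lambda]\le C$.
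\end{lemma}

\begin{proof}
For $l\le k$, the exact filter maps a distribution $\mu$ at time $t_l$ to the distribution $\Phi_{l,k}(\mu)$ at time $t_k$ given by
\[
\Phi_{l,k}(\mu)(g)=\frac{\mu(e^{\phi_{l,k}}\,g\circ\Psi_{t_k-t_l})}{\mu(e^{\phi_{l,k}})},\qquad
\phi_{l,k}=\sum_{r=l+1}^k\log\ell_{\eta_r}\circ\Psi_{t_r-t_l}.
\]
Let $Y_l=1+\max_{l\le r\le n}|\eta_{l+1}+\cdots+\eta_r|$. The map $t\mapsto h\circ\Psi_t$ is Lipschitz with values in $C^2$, so summation by parts gives the first bound in
\begin{equation}\label{phi}
\|\phi_{l,k}\|_{C^2}\le CY_l,\qquad \E_l[e^{qY_l}]\le C_q\quad(q\ge0).
\end{equation}
The second holds because $h$ is bounded and the errors $\Xi_r$, $r>l$, are independent of $\F_l$. The first bound implies $\|\Phi_{l,k}(\mu)-\Phi_{l,k}(\mu')\|_*\le Ce^{CY_l}\|\mu-\mu'\|_*$. Taylor expansion about the points $x_j^l$ gives $\|\mu_l-\nu_l\|_*\le L_l/2$. We insert these estimates into the usual telescoping sum \citep{delmoral04}
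\[
\mu_k-\pi_k=\Phi_{0,k}(\mu_0)-\Phi_{0,k}(\pi_0)+\sum_{l=1}^k\big(\Phi_{l,k}(\mu_l)-\Phi_{l,k}(\nu_l)\big)
\]
and obtain
\begin{equation}\label{upper}
\Err\le C(e_0+\E[\Lambda]).
\end{equation}

For the converse, let $g$ be smooth, compactly supported and equal to $|x|^2$ near ${\cal B}$. Put $u_k=\E[(\pi_k-\mu_k)(g)]$. Since $\E[\pi_k(g)]=\E[\pi_k^f(g)]$, equation (\ref{loss}) gives
\begin{equation}\label{balance}
\E[L_k]=u_k-\E[(\pi_k^f-\mu_k^f)(g)]+\E[(\nu_k-\mu_k^f)(g)].
\end{equation}
We have $g\circ\Psi_{\Delta t}=g+\Delta t\langle\nabla g,f\rangle+O(\Delta t^2)$ in $C^2$, and therefore
\[
\E[(\pi_k^f-\mu_k^f)(g)]=u_{k-1}+O(\eps^2\Err_{\rm mom}+\eps^4\Err).
\]
Now regard $\nu_k$ as a function of $\eta=\eta_k$. Because $\int\ell_\eta(x)\gamma(d\eta)=1$, the integral of $(\nu_k-\mu_k^f)(g)$ against $\mu_k^f(\ell_\eta)\gamma(d\eta)$ vanishes. Hence
\[
\E_{k-1}[(\nu_k-\mu_k^f)(g)]=\int(\nu_k-\mu_k^f)(g)\;(\pi_{k-1}-\mu_{k-1})(\ell_\eta\circ\Psi_{\Delta t})\,\gamma(d\eta).
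\]
By (\ref{expand}), the first factor is $O(\zeta e^{C\zeta})$ and the second is at most
\[
\zeta\,|(\pi_{k-1}-\mu_{k-1})(h)|+C\zeta^2e^{C\zeta}\|\pi_{k-1}-\mu_{k-1}\|_*
\]
in modulus. The last term in (\ref{balance}) is thus $O(\eps^2\Err_{\rm mom}+\eps^3\Err)$. Summation over $k$ yields
\[
\E[\Lambda]\le C(\Err_{\rm mom}+\eps\Err)\le C\Err .
\]
Together with (\ref{upper}) this proves the first equivalence. It also gives $\Err\le C(e_0+\Err_{\rm mom})+C\eps\Err$, which proves the second because $\eps$ is small.
\end{proof}

\section{A lower bound for arbitrary couplings} \label{sec3}

The difficulty with small assimilation steps is already visible for two members.

\medskip
{\sc Example.} {\it Let $M=2$, $\omega_1=1-s$ and $\omega_2=1+s$. Weighting multiplies the standard deviation of the ensemble by $\sqrt{1-s^2}$. The transformation multiplies that of the forecast ensemble by $|p_{22}-p_{21}|$, which is at most $1-|s|$ since $p_{21}+p_{22}=1+s$. The contraction is of first order in $s$ where it should be of second order. As long as the members are well separated by $h$, the number $s$ is of size $\sqrt{\Delta t}$, and there are $1/\Delta t$ steps.}
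\medskip

In a large ensemble a coupling can move whole members without any loss. Only the fractional parts of the weights cause a loss. To express this, let $\{s\}$ be the fractional part of $s$ and put
\[
\vartheta(s)=\{s\}(1-\{s\}).
\]
This function is even and $1$-periodic, and $|s|-s^2\le\vartheta(s)\le|s|$. It is the smallest variance of an integer valued random variable with mean $s$, a fact which underlies minimal variance branching \citep{bain09}. We combine it with randomly shifted grids, a standard device in geometric algorithms \citep{arora98}. For an index set $S$ we write $\omega(S)=\sum_{i\in S}\omega_i$.

\begin{lemma}\label{lemma2}
Every step of the form (\ref{ET}) has the following properties.

(i) Let $\delta>0$. For $v\in[0,\delta)^N$, let ${\cal S}_v$ be the partition of the indices according to the cube $v+\delta(q+[0,1)^N)$, $q\in\mathbb Z^N$, which contains $x_i^f$. Then
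\[
\delta^{-N}\int_{[0,\delta)^N}\frac1M\sum_{S\in{\cal S}_v}\vartheta(\omega(S))\,dv\le\frac{\sqrt{2NL_k}}{\delta}.
\]

(ii) Let $b:\R^N\to\R$ be $1$-Lipschitz, and label the forecasts so that $b_i=b(x_i^f)$ is non-decreasing. With $d_i=b_{i+1}-b_i$ and $s_i=\sum_{l>i}(\omega_l-1)$,
\[
L_k\ge\frac1M\sum_{i=1}^{M-1}\vartheta(s_i)\,d_i^2 .
\]
\end{lemma}

\begin{proof}
Put $a_j(S)=\sum_{i\in S}p_{ij}$. A sum $Z$ of independent Bernoulli variables with means $a_j(S)$, $j=1,\ldots,M$, has mean $s=\omega(S)$. The inequality $\E[(Z-\lfloor s\rfloor)(Z-\lfloor s\rfloor-1)]\ge0$ says that its variance is at least $\vartheta(s)$, that is,
\begin{equation}\label{round}
\sum_{j=1}^Ma_j(S)(1-a_j(S))\ge\vartheta(\omega(S)).
\end{equation}

For (i), sum (\ref{round}) over $S\in{\cal S}_v$. The left-hand side becomes the sum of $p_{ij}p_{lj}$ over all $j$ and all pairs $(i,l)$ whose forecasts lie in different cubes. The proportion of shifts $v$ which separate a given pair is at most $\sqrt N|x_i^f-x_l^f|/\delta$. The claim follows from the Cauchy--Schwarz inequality, since $\sum_{i,j,l}p_{ij}p_{lj}=M$ and $\sum_{i,j,l}p_{ij}p_{lj}|x_i^f-x_l^f|^2=2ML_k$.

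For (ii), fix $j$ and draw an index $l$ with probabilities $p_{lj}$. The variance of $b_l$ is at most $L_{k,j}$. On the other hand, $b_l=b_1+\sum_id_i1_{S_i}(l)$ with $S_i=\{i+1,\ldots,M\}$. Indicators of nested sets are non-negatively correlated, so this variance is at least $\sum_id_i^2a_j(S_i)(1-a_j(S_i))$. Now sum over $j$ and use (\ref{round}).
\end{proof}

The weights differ from one by about $\eps$. It therefore takes about $1/\eps$ members to accumulate a whole unit of excess weight, and the ensemble contains only $m$ groups of that size. This determines the choice of $\delta$ in the next proof.

\begin{theorem}\label{theorem1}
For every initial ensemble and every choice of couplings,
\[
\Err\ge c\,\big(1+M\sqrt{\Delta t}\big)^{-2/N}.
\]
The same bound holds for $e_0+\E[\Lambda]$ and for $e_0+\Err_{\rm mom}$.
\end{theorem}

\begin{proof}
Let $\delta=\delta_0(1+m)^{-1/N}$. The parameters $\delta_0\le1$ and $\lambda\ge1$ will be fixed at the end, and until then the constants do not depend on them. Fix $k$ and a shift $v$. Call a cube of the grid heavy if its $\mu_k^f$-mass exceeds $\lambda\delta^N$, and light otherwise.

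There are at most $1/(\lambda\delta^N)$ heavy cubes. Take the indicator of the $\delta$-neighborhood of their union and mollify it at scale $\delta$. The resulting function $\chi$ takes values in $[0,1]$ and equals one on the heavy cubes. Its support has volume at most $5^N/\lambda$, and $\|\chi\|_{C^2}\le C\delta^{-2}$. The heavy cubes therefore have total $\mu_k^f$-mass at most $Cr_k$, where
\[
r_k=\lambda^{-1}\|\pi_k^f\|_\infty+\delta^{-2}\|\mu_k^f-\pi_k^f\|_* .
\]

Suppose that $|\eta_k|\le\eps$. Then $|\omega-1|+|\nabla\omega|\le C\eps$. If $S$ is the index set of a light cube, it follows that
\[
\Big|\sum_{i\in S}(\omega_i-1)\Big|\le C\eps M\lambda\delta^N\le C\lambda\delta_0^N\le\frac12,
\]
provided $\delta_0$ is small in terms of $\lambda$. Since $\omega$ varies by at most $C\eps\delta$ over a cube, we get
\[
2\vartheta(\omega(S))\ge\Big|\sum_{i\in S}(\omega_i-1)\Big|\ge\sum_{i\in S}\big(|\omega_i-1|-C\eps\delta\big).
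\]
We sum over the light cubes and average over $v$. Lemma \ref{lemma2}(i) and (\ref{expand}) then give
\begin{equation}\label{onestep}
\frac{C\sqrt{L_k}}{\delta}\ge\mu_k^f\big(|\langle h-\mu_k^f(h),\eta_k\rangle|\big)-C\eps(\eps+\delta+r_k)
\qquad\mbox{if }|\eta_k|\le\eps .
\end{equation}
The conditional PDF of $\eta_k/\eps$ is bounded below on the unit ball. The first term on the right, restricted to $|\eta_k|\le\eps$, therefore has conditional expectation at least
\[
c\eps\,\mu_k^f\big(|h-\mu_k^f(h)|\big)\ge c\eps\Var_{\mu_k^f}(h)\ge c\eps\Var_{\pi_k^f}(h)-C\eps r_k .
\]

The distribution $\pi_k^f$ is the image of $e^{\phi_{0,k-1}}\pi_0/\pi_0(e^{\phi_{0,k-1}})$ under $\Psi_{t_k}$. By (\ref{phi}) and Jensen's inequality,
\[
\E\|\pi_k^f\|_\infty\le C,\qquad
\E[\Var_{\pi_k^f}(h)]\ge\E[e^{-CY_0}]\Var_{\pi_0}(h\circ\Psi_{t_k})\ge c\Var_{\pi_0}(h\circ\Psi_{t_k}).
\]
The last variance is continuous in time and positive at time zero, so its average over $k$ is at least $c$. Moreover $\E\|\mu_k^f-\pi_k^f\|_*\le C\Err$. Taking expectations in (\ref{onestep}) and averaging over $k$, we find
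\[
\frac1n\sum_{k=1}^n\E\big[\sqrt{L_k}\big]\ge\eps\delta\Big(c_1-C_1\big(\eps+\delta+\lambda^{-1}+\delta^{-2}\Err\big)\Big).
\]
The left-hand side is at most $\eps\sqrt{\E[\Lambda]}\le C\eps\sqrt{\Err}$ by Lemma \ref{lemma1}. Choose first $\lambda$ large and then $\delta_0$ small, so that $C_1(\eps+\delta+\lambda^{-1})\le c_1/2$ for small $\eps$. Then
\[
C\sqrt{\delta^{-2}\Err}+C_1\delta^{-2}\Err\ge c_1/2,
\]
which implies $\Err\ge c\delta^2$. The remaining claims follow from Lemma \ref{lemma1}.
\end{proof}

The bound is not an artifact of the supremum in $\|\cdot\|_*$. If $e_0=O(M^{-2/N})$, then $e_0$ is negligible as $M\to\infty$ and $\Delta t\to0$, and the error appears in one of $K+2$ fixed moments. Nor is it caused by weight degeneracy, since the weights are almost uniform in each step.

We next describe the failure of the filter for small $m$. Let $\bar x_k^f$ and $\bar x_k$ be the means of $\mu_k^f$ and $\mu_k$.

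\begin{theorem}\label{theorem2}
With $V_k=\Var_{\mu_k^f}(h)$, every ET filter satisfies
\[
\Delta t\sum_{k=1}^n\E[V_k^2]\le Cm,\qquad
\E\Big[\max_{k\le n}\Big|\sum_{l=1}^k(\bar x_l-\bar x_l^f)\Big|\Big]\le Cm^{1/4}.
\]
\end{theorem}

\begin{proof}
Since $V_k\le C$, we may assume for the first estimate that $m$ is small. Suppose that $|\eta_k|\le\eps$ and use the notation of Lemma \ref{lemma2}(ii). Then $|s_i|\le Cm\le1/2$, so that $|s_i|\le2\vartheta(s_i)$. Summation by parts and the Cauchy--Schwarz inequality give
\[
|(\nu_k-\mu_k^f)(b)|^2=\Big(\frac1M\sum_is_id_i\Big)^2\le\Big(\frac1M\sum_i|s_i|\Big)\Big(\frac1M\sum_i|s_i|d_i^2\Big)\le CmL_k .
\]
We apply this to multiples of the components of $h$. By (\ref{expand}), $(\nu_k-\mu_k^f)(h)=\Sigma_k\eta_k+O(\eps^2)$, where $\Sigma_k$ is the covariance matrix of $h$ under $\mu_k^f$ and has trace $V_k$. Integration over $|\eta_k|\le\eps$ yields
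\[
\eps^2V_k^2\le Cm\,\E_{k-1}[L_k]+C\eps^4 .
\]
The first estimate follows by summation, because $\E[\Lambda]\le C$ and $\eps^2\le m$.

For the second, write $\bar h=\mu_k^f(h)$. The weight function $\omega$ is proportional to $\exp\langle h-\bar h,\eta_k-\frac{\Delta t}2(h+\bar h)\rangle$. The remainder in its expansion (\ref{expand}) therefore has $L^1(\mu_k^f)$-norm at most $C\sqrt{V_k}\,\zeta^2e^{C\zeta}$. By (\ref{moments}), the increment $\bar x_k-\bar x_k^f=\mu_k^f((\omega-1)x)$ has conditional mean $O(\sqrt{V_k}\,\Delta t)$ and conditional second moment $O(V_k\Delta t)$. Doob's inequality bounds the expected maximum by $C(\Delta t\sum_k\E[V_k])^{1/2}\le Cm^{1/4}$.
\end{proof}

Thus, if $M^2\Delta t\to0$, the observed spread disappears, and so does the accumulated effect of the data on the ensemble mean. For a directly observed static parameter, the ensemble shrinks to its initial mean. This happens in particular for every fixed $M$ as $\Delta t\to0$.

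\section{An ensemble transform based on a fixed ordering} \label{sec4}

We now show that Theorem \ref{theorem1} is sharp. The members are labeled once, at time zero, and the labels are never changed. In each step we put $z_0=0$ and $z_i=\omega_1+\cdots+\omega_i$, and we define
\begin{equation}\label{stair}
p_{ij}=\mbox{length of }\ [z_{i-1},z_i]\cap[j-1,j].
\end{equation}
We call the resulting ET filter the \emph{ordered filter}. Formula (\ref{stair}) is the north-west corner rule of linear programming. It solves the transportation problem for the cost $(i-j)^2$ and can be evaluated in $O(M)$ operations.

If $N=1$ and the initial ensemble is sorted, then both the flow and (\ref{stair}) keep it sorted, and (\ref{stair}) is the monotone coupling. In this case the ordered filter is the optimal transportation filter, with ties between coinciding members broken by their labels.

To estimate $\Lambda$ we follow a member back in time. Given $\F_n$, let $J_n$ be uniform on $\{1,\ldots,M\}$. Let $J_n,J_{n-1},\ldots,J_0$ be the Markov chain which moves from $J_k=j$ to $J_{k-1}=i$ with probability $({\bf P}_k)_{ij}$. Let $J'$ be a second such chain with $J_n'=J_n$, independent of $J$ given $\F_n$ and $J_n$. The next lemma shows that the two chains end about $1/\eps$ labels apart.

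\begin{lemma}\label{lemma3}
For the ordered filter and all integers $0\le a\le b\le M$,
\[
\Prob(J_0\le a,\ J_0'>b\,|\,\F_0)\le\frac Cm\,\big(1+\eps(b-a)\big)^{-4}.
\]
\end{lemma}

\begin{proof}
We use the duality of \citet{siegmund76} for monotone chains. Let $U_1,\ldots,U_n$ be uniform on $[0,1)$ and independent of each other and of everything else. Define
\[
A_0=a,\qquad A_k=\lfloor z_{A_{k-1}}+U_k\rfloor,
\]
where the $z_i$ are those of step $k$. For each $r$, the probability that $\lfloor z_r+U_k\rfloor\ge j$ is the length of $[0,z_r]\cap[j-1,j]$, which equals $\sum_{i\le r}p_{ij}$. Induction on $k$ therefore gives
\[
\Prob(J_0\le a\,|\,J_k=j,\F_n)=\Prob(A_k\ge j\,|\,\F_n).
\]
Define $A'$ in the same way, starting from $A_0'=b$ and using independent variables $U_k'$. Put $Z_k=\eps(A_k'-A_k)$. Then
\begin{equation}\label{dual}
\Prob(J_0\le a,\ J_0'>b\,|\,\F_0)=\frac1M\sum_{j=1}^M\Prob(A_n'<j\le A_n\,|\,\F_0)=\frac1m\,\E_0[\max(-Z_n,0)].
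\end{equation}

For the rest of the proof we include $U_1,U_1',\ldots,U_k,U_k'$ in $\F_k$. This does not change the conditional law of $\eta_{k+1}$. We can write $Z_k=\bar\omega Z_{k-1}+\xi$, where $\bar\omega$ is an average of weights and the rounding error $\xi$ satisfies $|\xi|\le2\eps$. The rounding is unbiased, so (\ref{meanweight}) gives
\begin{equation}\label{increments}
|\E_{k-1}[Z_k-Z_{k-1}]|\le C\Delta t\,|Z_{k-1}|,\qquad
(Z_k-Z_{k-1})^2\le C\zeta^2e^{C\zeta}(1+Z_{k-1}^2).
\end{equation}
Consider the function $\psi(r)=e^{-4\arsinh r}=(\sqrt{1+r^2}-r)^4$. It satisfies
\[
\psi(r)\ge\max(-r,0),\qquad |r\psi'(r)|\le4\psi(r),\qquad|\psi''(r)|\le\frac{20\,\psi(r)}{1+r^2},
\]
and $\psi(r)\le(1+r)^{-4}$ for $r\ge0$.

Any $r$ between $Z_{k-1}$ and $Z_k$ has the form $\alpha Z_{k-1}+\xi'$ with $|\log\alpha|\le C\zeta$ and $|\xi'|\le2$. Hence $|\arsinh r-\arsinh Z_{k-1}|\le C\zeta+2$. The logarithm of $\psi(r)/(1+r^2)$ is a $6$-Lipschitz function of $\arsinh r$, and so
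\[
|\psi''(r)|\le Ce^{C\zeta}\frac{\psi(Z_{k-1})}{1+Z_{k-1}^2}.
\]
Taylor's formula, (\ref{increments}) and (\ref{moments}) now yield $\E_{k-1}[\psi(Z_k)]\le(1+C\Delta t)\psi(Z_{k-1})$. Thus $\E_0[\psi(Z_n)]\le C\psi(\eps(b-a))$, and the claim follows from (\ref{dual}).
\end{proof}

\begin{theorem}\label{theorem3}
Assume that the initial ensemble satisfies
\begin{equation}\label{holder}
\E\Big[\max_{a\le i,l\le b}|x_i^0-x_l^0|^2\Big]\le H\Big(\frac{b-a}M\Big)^{2/N},\qquad1\le a\le b\le M,
\end{equation}
for some $H>0$, and that $m\ge1$. Then the ordered filter satisfies
\[
\E[\Lambda]\le CHm^{-2/N},\qquad \Err\le C\big(e_0+Hm^{-2/N}\big).
\]
\end{theorem}

\begin{proof}
Let $\beta_k$ be the vector with entries $M\,\Prob(J_k=j\,|\,\F_n)$. Then $\beta_n=(1,\ldots,1)^T$ and $\beta_{k-1}={\bf P}_k\beta_k$, so that $\E_{k-1}[\beta_{k-1}]=\E_{k-1}[{\bf P}_k\E_k[\beta_k]]$. The row sums of ${\bf P}_k$ are the $\omega_i$. Backward induction with (\ref{meanweight}) therefore gives
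\begin{equation}\label{uniform}
\frac cM\le\Prob(J_k=j\,|\,\F_k)\le\frac CM .
\end{equation}

Put $D_k=\E|x_{J_k}^k-x_{J_k'}^k|^2$. Given $\F_n$, $J_k$ and $J_k'$, the two points $\Psi_{\Delta t}(x_{J_{k-1}}^{k-1})$ and $\Psi_{\Delta t}(x_{J_{k-1}'}^{k-1})$ are independent. Their means are $x_{J_k}^k$ and $x_{J_k'}^k$, and their variances are $L_{k,J_k}$ and $L_{k,J_k'}$. Hence
\[
D_k+2\,\E[L_{k,J_k}]=\E\big|\Psi_{\Delta t}(x_{J_{k-1}}^{k-1})-\Psi_{\Delta t}(x_{J_{k-1}'}^{k-1})\big|^2\le e^{C\Delta t}D_{k-1}.
\]
By (\ref{uniform}), $\E[L_{k,J_k}]\ge c\,\E[L_k]$. Multiplying by $e^{-Ct_k}$ and summing over $k$, we obtain $\E[\Lambda]\le CD_0$.

To bound $D_0$, split the labels into consecutive blocks $S_1,S_2,\ldots$ of length $\lceil1/\eps\rceil\le2/\eps$, the last of which may be shorter. There are at most $2m$ blocks. Lemma \ref{lemma3} and symmetry for $p\ne q$, and (\ref{uniform}) for $p=q$, show that
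\[
\Prob(J_0\in S_p,\ J_0'\in S_q\,|\,\F_0)\le\frac Cm(1+|p-q|)^{-4}.
\]
With (\ref{holder}) we conclude that
\[
D_0\le\frac{CH}m\sum_{p,q}(1+|p-q|)^{-4}\Big(\frac{1+|p-q|}m\Big)^{2/N}\le CHm^{-2/N},
\]
since $4-2/N\ge2$. The bound on $\Err$ follows from Lemma \ref{lemma1}.
\end{proof}

\begin{corollary}\label{corollary}
Let $\pi_0$ be supported on a cube and bounded away from zero on it.

(i) The infimum of $\Err$ over all initial ensembles and all couplings satisfies
\[
\inf\Err\asymp\big(1+M\sqrt{\Delta t}\big)^{-2/N},
\]
and this order is attained by an ordered filter.

(ii) Started from $M$ independent samples of $\pi_0$, sorted along a Hilbert curve, the ordered filter is consistent if and only if $M^2\Delta t\to\infty$.

(iii) If $N=1$, the optimal transportation filter started from $M$ independent samples satisfies
\[
\Err\asymp\frac1{\sqrt M}+\frac1{1+M^2\Delta t}.
\]
\end{corollary}

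\begin{proof}
The Hilbert curve ${\cal H}$ maps $[0,1]$ onto the cube, is H\"older continuous with exponent $1/N$, and carries the uniform distribution to the uniform distribution \citep{sagan94,gerber15}. For $N=1$ we take ${\cal H}$ affine and increasing. The PDF proportional to $\pi_0\circ{\cal H}$ on $[0,1]$ is bounded below, so its quantile function is Lipschitz. Composing it with ${\cal H}$ gives a $1/N$-H\"older curve $Q$ which carries the uniform distribution to $\pi_0$.

For (i), take
\begin{equation}\label{init}
x_i^0=M\int_{(i-1)/M}^{i/M}Q(u)\,du .
\end{equation}
Then (\ref{holder}) holds with $H=C$, and Taylor's formula gives $e_0\le CM^{-2/N}$. We apply Theorem \ref{theorem3} if $m\ge1$ and the bound $\Err\le2$ otherwise. The lower bound is Theorem \ref{theorem1}.

For (ii), the sorted sample can be written as $x_i^0=Q(u_{(i)})$ with uniform order statistics $u_{(i)}$. Since $\E[(u_{(b)}-u_{(a)})^2]\le2(b-a)^2/M^2$, Jensen's inequality gives (\ref{holder}) with $H=C$. Also $e_0\to0$ as $M\to\infty$. Theorems \ref{theorem1} and \ref{theorem3} give the claim.

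For (iii), it remains to note that $e_0\asymp M^{-1/2}$ if $N=1$. The upper bound follows from the $L^1$ distance of the cumulative distribution functions, and the lower bound from the error of the sample mean.
\end{proof}

For $N\ge2$, optimal transportation can need many more members than the ordered filter.

\medskip
{\sc Example.} {\it Let $N\ge2$ and $f=0$. Let $\pi_0$ be uniform on $[0,1]^N$, and let $h$ equal the first coordinate on this cube. For $M=2^{rN}$, the Hilbert curve maps the intervals in (\ref{init}) onto the dyadic cubes of side $2^{-r}$. The ensemble (\ref{init}) is therefore the grid of their midpoints. It consists of identical rows of $M^{1/N}$ members, parallel to the first axis.

The cost of a coupling is the sum of its costs in the first coordinate and in the remaining ones. All rows carry the same weights, so the monotone coupling within each row minimizes the first cost and makes the second vanish. Every optimal coupling must do the same. With ties broken as before, the rows remain identical, and each evolves by the scalar filter with $M^{1/N}$ members. Theorem \ref{theorem1} in dimension one gives
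\[
\Err\ge\frac c{1+M^{2/N}\Delta t}
\]
for the optimal transportation filter. In the range
\[
\Delta t^{-1/2}\ll M\ll\Delta t^{-N/2},
\]
its first coordinate collapses by Theorem \ref{theorem2}. The ordered filter, started from the same ensemble, is consistent in this range.}

\section{Application to ensemble inflation} \label{sec5}

A loss of spread is commonly countered by inflation, which is also used in the experiments of \citet{reich13}. One could, for instance, restore the variance of $\nu_k$ after each step. We show that in the scalar case no such rule can preserve the shape of the posterior when $m$ is small.

Let $N=K=1$ and let $h(x)=x$ on a compact interval $I$, on which the constants may now depend. We run the optimal transportation filter with sorted members. After step $k$ we apply to all members an arbitrary $\F_k$-measurable increasing affine map. Let $\tau$ be the first step whose forecast ensemble is not contained in $I$, with $\tau=n+1$ if there is none. The squared distance of the forecast ensemble in step $k$ from the equally spaced ensembles is
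\[
W_k=\min_{\alpha,\beta\in\R}\frac1M\sum_{j=1}^M(x_j^f-\alpha-\beta j)^2 .
\]

\begin{theorem}\label{theorem4}
For every initial ensemble and every inflation rule,
\[
\E\Big[\Delta t\sum_{1\le k<\tau}W_k^2\Big]\le CM\sqrt{\Delta t}.
\]
\end{theorem}

\begin{proof}
If all initial members coincide, then $W_k=0$ for all $k$. Otherwise the first and last members remain distinct, because all weights are positive. For a distribution $\mu$ which is not a point mass, put
\[
\Gamma(\mu)=\frac12\iint|x-x'|\,\mu(dx)\mu(dx'),\qquad V(\mu)=\frac12\iint|x-x'|^2\mu(dx)\mu(dx'),\qquad R(\mu)=\frac{\Gamma(\mu)^2}{V(\mu)}.
\]
Thus $R$ compares Gini's mean difference with the variance. We have $0<R\le1/2$. Inflation does not change $R$. A forecast step changes all distances by factors $e^{O(\Delta t)}$, and hence changes $R$ by $O(\Delta t)$.

Fix $k<\tau$ and drop the index $k$. Write $x_i=x_i^f$, let $\bar x$, $\Gamma$ and $V$ refer to $\mu^f$, and let $\mu^a$ be the empirical measure of the transformed members $x_j^a$ before inflation. We claim that
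\begin{equation}\label{claims}
R(\nu)=R(\mu^f)+\kappa\eta+O(\zeta^2),\qquad R(\mu^a)\ge R(\nu)+\frac{c|\eta|}MW^2-C\zeta^2,
\end{equation}
where $\kappa$ is bounded and $\F_{k-1}$-measurable. Given (\ref{claims}), the conditional mean increase of $R$ in step $k$ is at least $c\eps W_k^2/M-C\Delta t$, by (\ref{moments}) and $\E_{k-1}|\eta|\ge c\eps$. The event $\{k<\tau\}$ belongs to $\F_{k-1}$, and $R$ is bounded. Summation therefore gives $\E[\sum_{k<\tau}W_k^2]\le CM/\eps$, which is the theorem.

Since $R$ and $W$ are bounded, it suffices to prove (\ref{claims}) when $\zeta$ is below a small constant. The ratios $\Gamma(\nu)/\Gamma$ and $V(\nu)/V$ are averages of
\[
\omega(x)\omega(x')=1+\eta(x+x'-2\bar x)+O(\zeta^2)
\]
with respect to probability measures which do not depend on $\eta$. This proves the first claim and shows that both ratios are $1+O(\zeta)$.

For the second claim, put $d_i=x_{i+1}-x_i$ and
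\[
s_i=\sum_{l>i}(\omega_l-1)=\frac1M\sum_{l'\le i<l}(\omega_l-\omega_{l'}),\qquad
G_i=\sum_{l>i}(x_l-\bar x)=\frac1M\sum_{l'\le i<l}(x_l-x_{l'}).
\]
Then $0\le G_i\le CM$. On $I$ we have $\omega'(x)=\omega(x)(\eta-x\Delta t)=\eta+O(\zeta^2)$, so that $s_i=(\eta+O(\zeta^2))G_i$. From $|s|-s^2\le\vartheta(s)\le|s|$ we obtain
\begin{equation}\label{theta}
(|\eta|-CM\zeta^2)_+\,G_i\le\vartheta(s_i)\le(|\eta|+C\zeta^2)\,G_i .
\end{equation}

Summation by parts gives $\sum_iG_i=M^2\Gamma/2$ and $\sum_iG_id_i=MV$. The mean of the gaps $d_i$ with weights $G_i$ is therefore $\bar d=2V/(M\Gamma)$, and $\bar d\le C/M$ because $V\le C\Gamma$. The sequence $G_0,\ldots,G_M$ is concave and vanishes at both ends. Hence
\[
G_i\ge\frac{i(M-i)}{M^2}\max_lG_l\ge\frac{i(M-i)}{2M}\,\Gamma .
\]
Choosing $\beta=\bar d$ in the definition of $W$ and using the Cauchy--Schwarz inequality, we also have
\[
MW\le\frac1M\sum_{l'<l}\Big(\sum_{l'\le i<l}(d_i-\bar d)\Big)^2\le\frac12\sum_ii(M-i)(d_i-\bar d)^2 .
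\]
The last two estimates imply
\begin{equation}\label{poincare}
\frac1{MV}\sum_iG_id_i^2=\bar d+\frac1{MV}\sum_iG_i(d_i-\bar d)^2\ge\bar d+\frac{\Gamma W}{MV}.
\end{equation}

We now compute the effect of the transformation. We have
\[
M^2\Gamma(\nu)=\sum_id_iz_i(M-z_i),\qquad M^2\Gamma(\mu^a)=\sum_j(2j-M-1)x_j^a .
\]
By (\ref{stair}), $x_j^a=x_1+\sum_id_iq_j(z_i)$, where $q_j(z)$ is the length of $[z,M]\cap[j-1,j]$. The function $\sum_j(2j-M-1)q_j(z)$ interpolates $z(M-z)$ linearly between the integers, and so it equals $z(M-z)-\vartheta(z)$. Since $z_i=i-s_i$, we obtain $\Gamma(\mu^a)=(1-a)\Gamma(\nu)$, where by (\ref{theta})
\[
0\le2a=\frac2{M^2\Gamma(\nu)}\sum_i\vartheta(s_i)d_i\le|\eta|\bar d+C\zeta^2 .
\]
In particular $a=O(\zeta)$. Similarly $V(\mu^a)=(1-b)V(\nu)$ with $b=L/V(\nu)\in[0,1)$. Lemma \ref{lemma2}(ii), (\ref{theta}) and (\ref{poincare}) give
\[
(1-a)^2b\ge(1-C\zeta)(|\eta|-CM\zeta^2)_+\Big(\bar d+\frac{\Gamma W}{MV}\Big)\ge|\eta|\Big(\bar d+\frac{\Gamma W}{MV}\Big)-C\zeta^2 .
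\]
In the last step we used $\bar d+\Gamma W/(MV)\le C/M$, which holds because $W\le V$. The two terms $|\eta|\bar d$ cancel in
\[
\frac{R(\mu^a)}{R(\nu)}=\frac{(1-a)^2}{1-b}\ge1-2a+(1-a)^2b\ge1+\frac{|\eta|\,\Gamma W}{MV}-C\zeta^2 .
\]
Finally $R(\nu)\Gamma W/V\ge c\,\Gamma^3W/V^2\ge cVW\ge cW^2$. This proves the second claim in (\ref{claims}).
\end{proof}

If $M^2\Delta t\to0$, an inflated ensemble which stays in $I$ is thus close to an equally spaced one at most times. It can then approximate only uniform distributions on intervals and point masses, even if $M\to\infty$. In this regime the non-parametric method retains just two parameters.

\section{Conclusions}

We have determined how the accuracy of ET filters depends on the frequency of assimilation. Transforming at intervals $\Delta t$ reduces the effective ensemble size from $M$ to $M\sqrt{\Delta t}$. No coupling does better, and a coupling of linear cost does this well in every dimension. For small $M\sqrt{\Delta t}$ the ensemble collapses or, in the scalar case with inflation, loses its shape. The results suggest monitoring the accumulated loss $\Lambda$ and pooling weak observations before transforming. For a static parameter, pooling $r$ observations amounts exactly to replacing $\Delta t$ by $r\Delta t$.

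Some questions remain open. We have not found the exact error of the optimal transportation filter for $N\ge2$ and a randomly drawn initial ensemble. Theorem \ref{theorem1} applies to it, but the grid example shows that its error can be much larger. Our upper bound does not cover model noise or priors of unbounded support. It also remains to extend Theorem \ref{theorem4} to higher dimensions and to the second-order corrections of \citet{acevedo17}, whose transform matrices may have negative entries.

\end{document}
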